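# A Short Proof of the Robustness Guarantee for Manifold-based Wasserstein DRO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributionally Robust Optimization (DRO) on a data manifold requires geodesic distances, which are rarely available. Huang & Ding (2025) replace them by the accumulated length of an ascent trajectory. Their main theorem says that this loses at most a factor $\kappa^2(\sqrt\kappa+\sqrt{\kappa-1})^4$ in the robust objective, where $\kappa=\frac{\nu+\beta}{\nu-\beta}$, $\beta$ is the smoothness of the loss, and $\nu>\beta$ is the penalty. Their argument goes through a convergence rate, a path-length bound, and a sensitivity analysis in $\nu$. We give a proof that needs none of these. Adding two instances of the smoothness inequality, taken in opposite directions along one geodesic, shows that the exact and approximate objectives both lie within a factor $\frac{2\nu}{2\nu-\beta}$ of the empirical loss. The theorem follows with this smaller factor, which is below $2$ and is the best possible over all step sizes.

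## 1 INTRODUCTION

**Wasserstein DRO (WDRO)** trains a model against an adversary who moves the samples and pays for the distance moved. In the penalized form of Sinha et al. (2018), the loss at each sample is replaced by a "**surrogate loss**", the largest value of the loss minus this payment. Huang & Ding (2025) confine the adversary to a manifold $\mathcal M$ and charge the squared geodesic distance. Their algorithm estimates that distance by summing the lengths of its own steps.

How much does this estimate cost? Their Theorem 1 states that a minimizer of the approximate objective is optimal for the exact objective up to the factor
$$c''=\kappa^2(\sqrt\kappa+\sqrt{\kappa-1})^4,\qquad \kappa=\frac{\nu+\beta}{\nu-\beta}.\tag{1}$$
The natural way to prove such a result is to show that the trajectory is not much longer than a geodesic. However, this requires control of both the iteration and the squared distance function on a curved space.

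Our starting point is that the accuracy of the estimate does not matter. An adversary who is overcharged for moving can still stay in place for free. For a smooth nonnegative loss, staying in place already earns a constant fraction of the optimum. This leads to two contributions:

1. **A short proof with a better constant.** We prove the theorem for every $\nu>\beta$, with $c''$ replaced by $c=\frac{2\nu}{2\nu-\beta}$. The whole proof is Appendix A, and its only external ingredient is the Hopf–Rinow theorem. It places no condition on the curvature, the step size, or the convergence of the iteration.

2. **The scope of the guarantee.** We show that $c$ is sharp and explain the role of nonnegativity. We also treat the variant that scores only the last iterate. These complements are not used in the main proof.

### 1.1 RELATIONS TO EARLIER ANALYSES

The only earlier proof that we know is in Huang & Ding (2025, Appendix D). It uses strong concavity of the inner problem (their Proposition 2) to derive linear convergence and a path-length bound (Lemma 1). It then compares the surrogate losses at two penalties (Lemma 2), differentiates in the penalty using results of Gao & Kleywegt (2023) (Proposition 3), and integrates. We keep their closing step, which transfers a two-sided comparison of objectives to the minimizers, and replace the derivation of that comparison.

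The idea behind our replacement is classical. A nonnegative function with bounded second derivative cannot be steep where it is small (Glaeser, 1963); see Capuzzo Dolcetta (2009) for one-sided versions. Srebro et al. (2010) use this "self-bounding" property in learning theory. Our Lemma 1 is a form of the same inequality along a geodesic.

Comparisons of robust and empirical risks are also well established. Gao et al. (2024) bound the gap by the variation of the loss. Chu et al. (2024, Theorem 3.1) treat powers of Lipschitz functions, and Malik et al. (2026, Lemma E.1) give a two-sided bound for $K$-means. Abdollahpoorrostam et al. (2026) remark that penalties large enough for strong concavity bring the adversarial risk close to the empirical one. What we add is the observation that such a comparison proves the theorem of Huang and Ding by itself.

## 2 PRELIMINARIES

**Notations.** The training set $P_{\rm tr}$ consists of points $p_1,\dots,p_n\in\mathcal M$, and $\mathbb E_{P_{\rm tr}}$ is the average over them. Labels stay fixed under perturbation and are suppressed. We write $\mathrm d_{\mathbf g}$ for the geodesic distance, $\mathrm T_{\mathcal M}(p)$ for the tangent space, $\mathrm{Exp}_p$ for the exponential map, and $\nabla^{\mathcal M}$ for the Riemannian gradient.

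The loss is a function $\ell:\Theta\times\mathcal M\to[0,\infty)$, such as the cross-entropy. Huang and Ding also take losses to be nonnegative, and invoke this just before their Eq.(53); see Section 5 and Appendix C for its role. We work under their two assumptions.

**Assumption 1** *The manifold $\mathcal M$ is embedded in a Euclidean space and is complete in the induced metric.*

By the Hopf–Rinow theorem (do Carmo, 1992, Chapter 7), $\mathrm{Exp}_p$ is then defined on all of $\mathrm T_{\mathcal M}(p)$, and every $q$ in the component of $p$ equals $\mathrm{Exp}_p(\mathbf v)$ for some $\mathbf v$ with $\|\mathbf v\|=\mathrm d_{\mathbf g}(q,p)$. Other components are at infinite distance and contribute nothing to the suprema below.

**Assumption 2** *There is $\beta>0$ such that each $f=\ell(\theta,\cdot)$ is geodesically $\beta$-smooth. That is, $f$ is differentiable and, for all $p\in\mathcal M$ and $\mathbf v\in\mathrm T_{\mathcal M}(p)$,*
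$$f(\mathrm{Exp}_p(\mathbf v))\le f(p)+\langle\nabla^{\mathcal M}f(p),\mathbf v\rangle+\tfrac\beta2\|\mathbf v\|^2.\tag{2}$$

## 3 THE FORMULATION: EXACT AND APPROXIMATE SURROGATE LOSSES

For a fixed penalty $\nu$, the dual form of manifold-based WDRO minimizes $\mathbb E_{P_{\rm tr}}\ell_s(\theta,p_i,\nu)$, where
$$\ell_s(\theta,p,\nu)=\sup_{q\in\mathcal M}\big[\ell(\theta,q)-\nu\,\mathrm d_{\mathbf g}^2(q,p)\big].\tag{3}$$
To approach this supremum, Algorithm 2 of Huang & Ding (2025) starts from $q^0=p$ and $\mathtt{pt}^0=0$, and iterates with a step size $\alpha>0$:
$$\begin{aligned}
\mathtt{grad}^t&=\nabla^{\mathcal M}\ell(\theta,q^t)-2\nu\,\mathtt{pt}^t\,\hat u^t,\\
q^{t+1}&=\mathrm{Exp}_{q^t}(\alpha\,\mathtt{grad}^t),\\
\mathtt{pt}^{t+1}&=\mathtt{pt}^t+\alpha\|\mathtt{grad}^t\|.
\end{aligned}\tag{4}$$
Here $\hat u^t$ is the unit direction of a geodesic from $q^t$ to $p$. Our arguments allow any unit tangent vector.

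**The approximate objective.** The estimate $\hat{\mathrm d}_{\mathbf g}(q,p)$ is the accumulated step size $\mathtt{pt}^t$ at the first visit to $q$, so it may depend on $\theta$. An unvisited point may be given any value in $[\mathrm d_{\mathbf g}(q,p),\infty]$, with $\infty$ meaning that it is discarded. Since $\mathtt{pt}^t$ is the length of a path from $p$ to $q^t$, and $\mathtt{pt}^0=0$, we have
$$\hat{\mathrm d}_{\mathbf g}(q,p)\ge\mathrm d_{\mathbf g}(q,p),\qquad \hat{\mathrm d}_{\mathbf g}(p,p)=0.\tag{5}$$
As in Huang & Ding (2025, Appendix D.3), the approximate surrogate loss and its optimal solution are
$$\hat\ell_s(\theta,p,\nu)=\sup_{q\in\mathcal M}\big[\ell(\theta,q)-\nu\,\hat{\mathrm d}_{\mathbf g}^2(q,p)\big],\qquad
\hat\theta\in\arg\min_\theta\mathbb E_{P_{\rm tr}}\hat\ell_s(\theta,p_i,\nu).\tag{6}$$

## 4 OUR APPROACH TO THE GUARANTEE

We describe the idea in Section 4.1 and state the results in Section 4.2.

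### 4.1 OVERVIEW

**High-level idea.** By (5), the approximate surrogate $\hat\ell_s$ lies between the plain loss $\ell$ and the exact surrogate $\ell_s$. It therefore suffices to answer a question in which the algorithm does not appear:

*How much larger than the loss can the surrogate loss be?*

If the loss rises steeply from $p$ towards $q$, smoothness forces it to fall when the same geodesic is followed backwards from $p$. It cannot fall below zero. Hence the adversary's gain is limited by the value of the loss at $p$.

### 4.2 THE GUARANTEE VIA THE EMPIRICAL LOSS

**Lemma 1** *Under Assumptions 1 and 2, let $\nu>\beta/2$ and $c=\frac{2\nu}{2\nu-\beta}$. Then $\ell_s(\theta,p,\nu)\le c\,\ell(\theta,p)$ for all $\theta\in\Theta$ and $p\in\mathcal M$.*

This lemma yields the following result, which contains Theorem 1 of Huang & Ding (2025). Both proofs are in Appendix A. A minimum that is not attained is read as an infimum.

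**Theorem 1** *Under Assumptions 1 and 2, let $\nu>\beta/2$. Let $\hat\theta$ be as in (6), where $\hat{\mathrm d}_{\mathbf g}$ is the accumulated step size or any other estimate satisfying (5). Then*
$$\mathbb E_{P_{\rm tr}}\ell_s(\hat\theta,p_i,\nu)\le c\times\min_\theta\mathbb E_{P_{\rm tr}}\ell_s(\theta,p_i,\nu),\qquad c=\frac{2\nu}{2\nu-\beta}.\tag{7}$$
*For every $\nu>\beta$ we have $c\le\kappa\le c''$.*

**Remark 1** *At $\nu=17\beta$, the factor $c''$ is about $5.1$, whereas $c=34/33$. As $\nu$ decreases to $\beta$, the factor $c''$ diverges and $c$ stays below $2$.*

**Remark 2** *Discarding every $q\ne p$ is consistent with (5), and turns (6) into empirical risk minimization. So a guarantee of the form (7) does not by itself show an advantage of robust training over ordinary training.*

**Scoring only the last iterate.** One could replace the supremum in (6) by the value at the point where the iteration ends. Whenever the trajectories have finite length, the guarantee still holds, with the factor $\kappa\le c''$. The formal statement is Theorem 2 in Appendix B.

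## 5 EXAMPLES

Two examples mark the limits of Theorem 1. In both, $\mathcal M=\mathbb R$, $\Theta=\{\theta_1,\theta_2\}$, there is a single sample $p$, unvisited points are discarded, and $\varepsilon>0$ is small.

**The constant is sharp.** Take $p=1$, $\ell(\theta_1,x)=\frac\beta2x^2$, $\ell(\theta_2,\cdot)=\frac\beta2+\varepsilon$, and $\alpha\ge\frac2{2\nu-\beta}$. For $\theta_1$ and $t\ge1$, we have $s:=\mathtt{pt}^t\ge\alpha\beta\ge\frac{2\beta}{2\nu-\beta}$, so
$$\ell(\theta_1,q^t)-\nu s^2\le\tfrac\beta2(1+s)^2-\nu s^2\le\tfrac\beta2.$$
Hence $\hat\theta=\theta_1$. Maximizing the quadratic in (3) gives $\ell_s(\theta_1,p,\nu)=c\beta/2$, while $\ell_s(\theta_2,p,\nu)=\beta/2+\varepsilon$. Thus no factor below $c$ holds for all step sizes.

**Nonnegativity is needed.** Take $p=0$, $\ell(\theta_1,x)=1-(1-Kx)^2$, $\ell(\theta_2,\cdot)=\varepsilon$, and any $\alpha>0$. Both functions are concave, so they satisfy (2), and both are nonnegative at the sample. For $\theta_1$ we have $\mathtt{pt}^1=2\alpha K$. When $K$ is large, every iterate with $t\ge1$ therefore has a negative penalized value. So $\hat\ell_s(\theta_1,p,\nu)=0$ and $\hat\theta=\theta_1$. But $\ell_s(\theta_1,p,\nu)\ge1-\nu/K^2$, while $\ell_s(\theta_2,p,\nu)=\varepsilon$. No factor depending only on $\nu$ and $\beta$ holds for such losses.

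## 6 CONCLUSION AND FUTURE WORK

The guarantee for manifold-based WDRO follows from the chain $\ell\le\hat\ell_s\le\ell_s\le c\,\ell$. Its first two inequalities hold for any path-length estimate, and the last comes from smoothness along a single geodesic. A guarantee that reflects the benefit of the ascent steps would have to control a finer quantity, such as the excess $\ell_s-\ell$. Obtaining one with learned tangent spaces is a natural next problem.

## A PROOF OF THE GUARANTEE

### A.1 PROOF OF LEMMA 1

*Proof.* Write $f=\ell(\theta,\cdot)$ and $q=\mathrm{Exp}_p(\mathbf v)$, with $\|\mathbf v\|=\mathrm d_{\mathbf g}(q,p)$. For $\lambda>0$, apply (2) to $\mathbf v$ and to $-\lambda\mathbf v$:
$$\begin{aligned}
f(q)&\le f(p)+\langle\nabla^{\mathcal M}f(p),\mathbf v\rangle+\tfrac\beta2\|\mathbf v\|^2,\\
0\le f(\mathrm{Exp}_p(-\lambda\mathbf v))&\le f(p)-\lambda\langle\nabla^{\mathcal M}f(p),\mathbf v\rangle+\lambda^2\tfrac\beta2\|\mathbf v\|^2.
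\end{aligned}$$
Divide the second line by $\lambda$ and add it to the first:
$$f(q)\le\big(1+\tfrac1\lambda\big)f(p)+(1+\lambda)\tfrac\beta2\,\mathrm d_{\mathbf g}^2(q,p).\tag{8}$$
For $\lambda=\frac{2\nu}\beta-1$, this reads $f(q)-\nu\,\mathrm d_{\mathbf g}^2(q,p)\le c\,f(p)$. Take the supremum over $q$. $\square$

### A.2 PROOF OF THEOREM 1

*Proof.* By (5), we have $\hat\ell_s\le\ell_s$, and choosing $q=p$ in (6) gives $\ell\le\hat\ell_s$. With Lemma 1 and the optimality of $\hat\theta$, we obtain for every $\theta$
$$\begin{aligned}
\mathbb E_{P_{\rm tr}}\ell_s(\hat\theta,p_i,\nu)
&\le c\,\mathbb E_{P_{\rm tr}}\ell(\hat\theta,p_i)
\le c\,\mathbb E_{P_{\rm tr}}\hat\ell_s(\hat\theta,p_i,\nu)\\
&\le c\,\mathbb E_{P_{\rm tr}}\hat\ell_s(\theta,p_i,\nu)
\le c\,\mathbb E_{P_{\rm tr}}\ell_s(\theta,p_i,\nu).
\end{aligned}$$
Finally, if $\nu>\beta$, then $1\le c\le\frac{\nu}{\nu-\beta}\le\kappa\le c''$. $\square$

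## B THE GUARANTEE FOR THE LAST ITERATE

Suppose that a run of (4) has finite length $\mathtt{pt}^\infty=\lim_t\mathtt{pt}^t$. By completeness, its iterates have a limit $q^\infty$. For any stopping index $T\in\{0,1,\dots,\infty\}$, which may depend on $\theta$ and $p$, define
$$\tilde\ell_s(\theta,p,\nu)=\ell(\theta,q^T)-\nu(\mathtt{pt}^T)^2.$$

**Theorem 2** *Under Assumptions 1 and 2, let $\nu>\beta$, and suppose that the run for each pair $(\theta,p_i)$ has finite length. If $\tilde\theta$ minimizes $\mathbb E_{P_{\rm tr}}\tilde\ell_s(\theta,p_i,\nu)$, then*
$$\mathbb E_{P_{\rm tr}}\ell_s(\tilde\theta,p_i,\nu)\le\kappa\times\min_\theta\mathbb E_{P_{\rm tr}}\ell_s(\theta,p_i,\nu).$$

*Proof.* Let $f=\ell(\theta,\cdot)$, $h=\sqrt{2\beta f}$, and $\rho=\frac\beta{2\nu}$. Taking $\mathbf v=-\nabla^{\mathcal M}f/\beta$ in (2) and using $f\ge0$ gives $\|\nabla^{\mathcal M}f\|\le h$. Taking the infimum over $\lambda$ in (8) shows that $h$ is $\beta$-Lipschitz. So for finite $T\le t$, the first line of (4) yields
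$$2\nu\,\mathtt{pt}^t\le\|\mathtt{grad}^t\|+h(q^t)\le\|\mathtt{grad}^t\|+h(q^T)+2\nu(\mathtt{pt}^t-\mathtt{pt}^T).$$
Equivalently,
$$2\nu\,\mathtt{pt}^T-h(q^T)\le\|\mathtt{grad}^t\|.\tag{9}$$
Finite length forces $\|\mathtt{grad}^t\|\to0$. Hence $\mathtt{pt}^T\le h(q^T)/(2\nu)$, and this extends to $T=\infty$ by continuity. It follows that
$$\tilde\ell_s\ge(1-\rho)f(q^T)\ge0,\qquad h(p)\le h(q^T)+\beta\,\mathtt{pt}^T\le(1+\rho)h(q^T).$$
Using $\mathtt{pt}^T\ge\mathrm d_{\mathbf g}(q^T,p)$ and Lemma 1, we get
$$\tilde\ell_s\le\ell_s\le\frac{f(p)}{1-\rho}\le\frac{(1+\rho)^2}{(1-\rho)^2}\,\tilde\ell_s\le\frac{1+2\rho}{1-2\rho}\,\tilde\ell_s=\kappa\,\tilde\ell_s.$$
Average over the samples and use the optimality of $\tilde\theta$, as in Appendix A.2. $\square$

**Remark 3** *Finite length is part of what Lemma 1 of Huang & Ding (2025) asserts. It can fail, however, for the step size $\alpha=\frac1{\nu+\beta}$ chosen in their proof. Let $\mathcal M=\mathbb R$, $p=1$, $\ell(\theta_1,x)=\frac\beta2x^2$, and $\nu>2\beta$. Inequality (9) holds for every run, and with $T=1$ it gives*
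$$\|\mathtt{grad}^t\|\ge2\nu\alpha\beta-\beta(1+\alpha\beta)=\frac{\beta(\nu-2\beta)}{\nu+\beta}>0\qquad(t\ge1).$$
*Thus $s=\mathtt{pt}^t\to\infty$, and the penalized value, which is at most $\frac\beta2(1+s)^2-\nu s^2$, tends to $-\infty$. A late iterate then prefers $\theta_1$ even to a parameter whose loss is identically zero. So the length hypothesis cannot be dropped from Theorem 2. Theorem 1 does not need it.*

## C LOSSES THAT ARE NONNEGATIVE ONLY AT THE SAMPLES

The original proof uses the sign of the loss only at the samples. In exchange, its Lemma 2 relies on the two-sided comparison
$$\mathrm d_{\mathbf g}^2(q,p_i)\le\hat{\mathrm d}_{\mathbf g}^2(q,p_i)\le a\,\mathrm d_{\mathbf g}^2(q,p_i)\quad\text{for all }q\in\mathcal M,\tag{10}$$
with $a=\kappa(\sqrt\kappa+\sqrt{\kappa-1})^4$. The second example of Section 5 shows that some extra condition is needed for such losses. When (10) is granted, the same use of two opposite directions covers them too.

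**Proposition 1** *Let $\ell$ be real-valued, with $\ell(\theta,p_i)\ge0$ for all $\theta$ and $i$. Suppose that Assumptions 1 and 2 hold, that $\nu>\beta$, and that (10) holds for all $\theta$ and $i$ with some $a\ge1$. Then (7) holds with the factor $ac$. For the value of $a$ above, $ac\le a\kappa=c''$.*

*Proof.* Let $f=\ell(\theta,\cdot)$, and let $\gamma:[0,1]\to\mathcal M$ be a minimizing geodesic from $p_i$ to $q$, of length $D$. Put $t=\frac{2\nu-\beta}{2a\nu-\beta}\in[\frac1{ac},1]$. Apply (2) at $\gamma(t)$ to the vectors $(1-t)\gamma'(t)$ and $-t\gamma'(t)$, and add with weights $t$ and $1-t$:
$$tf(q)+(1-t)f(p_i)\le f(\gamma(t))+\tfrac\beta2t(1-t)D^2.$$
Since $f(p_i)\ge0$ and $\frac\beta2(1-t)+a\nu t=\nu$, we obtain from (10)
$$\hat\ell_s(\theta,p_i,\nu)\ge f(\gamma(t))-a\nu t^2D^2\ge t\,[f(q)-\nu D^2].$$
Taking the supremum over $q$ gives $\hat\ell_s\ge t\,\ell_s\ge0$. Hence $\hat\ell_s\le\ell_s\le ac\,\hat\ell_s$ at every sample, and the optimality of $\hat\theta$ finishes the proof. $\square$
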